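# Sharp Validation: Tuning the Graphical Lasso with Leading Constant One

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive validation calibrates the graphical lasso with an $\ell_\infty$-error of at most three times a theoretical bound, provided that the constant in this bound is known. We give a scheme that needs neither this constant nor an irrepresentability condition. It competes, with leading constant one, against the losses actually attained along the regularization path. For sparse, well-conditioned models with $d$ variables and $n$ samples, the remainder is of order $\sqrt{\log d/n}$. It drops to the dimension-free order $n^{-1/2}$, up to a logarithm of the grid size, against every solution that is spectrally consistent and whose error lies sufficiently far below the weakest edge. The selected solution then matches the best of these up to a factor $1+o(1)$ as the number of edges grows. Both orders are optimal. After a small random perturbation of the precision matrix, the dimension-free bound extends to the entire path and to arbitrary estimators.

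## 1 Introduction

Gaussian graphical models describe which of many variables interact directly, and the graphical lasso (Yuan and Lin, 2007) is a standard way of fitting them. When the graph is read off by thresholding, the relevant loss is the largest entrywise error. The regularization parameter should make this loss small.

The closest earlier work is by Laszkiewicz et al. (2021). Building on Lepski (1990) and Chichignoud et al. (2016), they prove that adaptive validation (AV) has loss at most $3Cr_\delta^*$, where $Cr_\delta^*$ is an error bound for an ideal parameter. The model-dependent constant $C$ is an input to their scheme, and the benchmark $Cr^*_\delta$ is only an upper bound, derived under irrepresentability.

Other work pursues different targets. Lederer and Vogt (2021) and Eftekhari et al. (2026) set the parameter at a noise level. Foygel and Drton (2010) and Lyu et al. (2026) prove selection consistency. Ren et al. (2015) attain the minimax entrywise rate with a different estimator. For the lasso and its relatives, quadratic losses can be estimated well enough for asymptotically exact tuning (Miolane and Montanari, 2021; Bellec, 2020). We know of no such result for the $\ell_\infty$-loss. The obstacle is that a pilot estimator has an error of order $\sqrt{\log d/n}$, which is as large as the losses being compared.

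In this paper, we show that the $\ell_\infty$-loss can be estimated more accurately than the precision matrix itself. This leads to *sharp validation* (SV), which removes the input $C$, lowers the leading constant from three to one, and replaces $Cr_\delta^*$ by realized losses.

Section 2 presents the scheme and its guarantees. Section 3 compares it with other rules and gives lower bounds. Section 4 discusses limitations. All proofs are in the supplement.

## 2 Sharp Validation for the Graphical Lasso

Section 2.1 fixes the setting. Section 2.2 defines the scheme, states the main theorem, and derives a threshold from it.

### 2.1 Brief Review of the Model and of Adaptive Validation

The rows of $Z\in\mathbb R^{n\times d}$ are independent $\mathcal N_d(0,\Sigma)$ vectors. Let $\Theta=\Sigma^{-1}$ and $\hat\Sigma=Z^\top Z/n$. The support of $\Theta$ is $S$, and the edge set is $\mathcal E=\{(i,j)\in S:i<j\}$. For $r$ in a finite deterministic grid $\mathcal R\subset(0,\infty)$, the graphical lasso is

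$$\hat\Theta_r=\arg\min_{\Omega\succ0}\Big\{\operatorname{tr}(\hat\Sigma\Omega)-\log\det\Omega+r\sum_{i\ne j}|\Omega_{ij}|\Big\}.\tag{1}$$

We put $\ell(\Omega,\Omega')=\max_{i\ne j}|\Omega_{ij}-\Omega'_{ij}|$ and $\ell_r=\ell(\Theta,\hat\Theta_r)$.

Laszkiewicz et al. (2021) assume that $\ell_r\le Cr$ on events that increase with $r$. They let $r^*_\delta$ be the smallest parameter whose event has probability at least $1-\delta$. Their Theorem 2 states that AV, given $C$, satisfies with probability at least $1-\delta$

$$\ell_{\hat r_{\rm AV}}\le3Cr^*_\delta.\tag{2}$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The matrix $M_S$ agrees with $M$ on $S$ and vanishes elsewhere, and $M_j$ is the $j$th column of $M$. Further,

$$L=\log d,\qquad\epsilon=\sqrt{L/n},\qquad\theta_{\max}=\max_i\Theta_{ii},\qquad\theta_{\min}=\min_{e\in\mathcal E}|\Theta_e|.$$

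**Assumption 1 (Sparse and Well-Conditioned).** The eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$, and each row has at most $s$ nonzero entries.

Throughout, $K$ denotes a sufficiently large constant that depends only on $\kappa$ and may change between occurrences. With $\mu=2+\max_j\|\Theta_j\|_1\le2+\kappa\sqrt s$, we use two sample size conditions:

$$\text{(N1)}\quad n\ge Ks^2L,\qquad\qquad\text{(N2)}\quad n\ge s^2L^{K\log\mu}.$$

For bounded $\mu$, and in particular for bounded degree, (N2) reads $n\ge s^2\operatorname{polylog}(d)$. The scheme does not use $\kappa$, $s$, $\mu$ or $\theta_{\min}$.

### 2.2 Sharp Validation

On a non-edge, the error of $\hat\Theta_r$ is simply its entry. On an edge, the error is an observable offset from an efficient estimator plus the unobservable noise of that estimator. We will show that the offsets barely react to this noise, so that the largest sum of the two is predictable. The construction has three steps. If a step is undefined, the output is arbitrary.

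*Step 1: a pilot.* Following Cai et al. (2016), let $\hat\Omega$ have columns

$$\hat\Omega_j\in\arg\min\big\{\|\omega\|_1:\ \|\hat\Sigma\omega-I_j\|_\infty\le4\epsilon\,\omega_j\max_i\hat\Sigma_{ii}\big\}.$$

Debias it as in Janková and van de Geer (2015):

$$T=\hat\Omega+\hat\Omega^\top-\hat\Omega^\top\hat\Sigma\hat\Omega,\qquad\tau=4\epsilon\max_iT_{ii}.$$

Let $\hat S$ consist of the diagonal and the entries with $|T_{ij}|>\tau$. Let $\hat{\mathcal E}$ be its edge set, and let $\check\Theta=T_{\hat S}$.

*Step 2: an efficient refinement.* We use the entries of $T$ outside $\hat S$ as control variates. Put

$$\mathcal P_\Omega(M)=M-\|\Omega\|^{-2}\Omega M_{\hat S^c}\Omega,\qquad\tilde\Theta=\mathcal P_{\check\Theta}^m(T),\qquad m=\lceil\operatorname{cond}(\check\Theta)^2\log L\rceil,$$

where $\operatorname{cond}$ is the condition number. The standard deviation of $\sqrt n\,\tilde\Theta_e$ is estimated by

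$$\hat\sigma_e=\sqrt2\max\big\{M_e:\ M=M^\top=M_{\hat S},\ \|\check\Theta^{-1/2}M\check\Theta^{-1/2}\|_F\le1\big\}.\tag{3}$$

*Step 3: a prediction of the maximum.* For vectors $b$ and $\sigma>0$, let $\Lambda(b,\sigma)$ be the unique $t\ge\|b\|_\infty$ with

$$\sum_e\exp\Big(-\frac{(t-|b_e|)^2}{2\sigma_e^2}\Big)=1,\tag{4}$$

and let $\Lambda=0$ for an empty index set. With $\hat b_{r,e}=\sqrt n(\hat\Theta_r-\tilde\Theta)_e$ for $e\in\hat{\mathcal E}$, put

$$\tilde\ell_r=\max\big\{\|(\hat\Theta_r)_{\hat S^c}\|_\infty,\ \Lambda(\hat b_r,\hat\sigma)/\sqrt n\big\}.$$

We rely on this prediction for the parameters in

$$\mathcal R'=\Big\{r\in\mathcal R:\ \|\hat\Theta_r-\check\Theta\|\le2\|\check\Theta\|L^{-3/2},\ \min_{e\in\hat{\mathcal E}}|(\hat\Theta_r)_e|\ge2\tau\Big\}.$$

**Definition 2 (SV).** Let $\mathcal I_r$ be the closed interval with center $\ell(T,\hat\Theta_r)$ and radius $\tau$. For $r\in\mathcal R'$, let $\hat\ell_r$ be the point of $\mathcal I_r$ closest to $\tilde\ell_r$. For other $r$, let it be the upper endpoint of $\mathcal I_r$. Sharp validation selects $\hat r\in\arg\min_{r\in\mathcal R}\hat\ell_r$.

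Call a parameter $r$ *regular* if

$$\ell_r\le\theta_{\min}-9\theta_{\max}\epsilon\qquad\text{and}\qquad\|\hat\Theta_r-\Theta\|\le\|\Theta\|L^{-3/2}.\tag{5}$$

The first condition says that the solution resolves the edges, and the second asks for spectral consistency at a logarithmic rate. A regular parameter may lie below the noise level and produce many false edges.

**Theorem 3 (Finite Sample Bound for SV).** Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\gamma=\sqrt{\log(2|\mathcal R|/\delta)/n}$.

1. Under (N1), with probability at least $1-K/d$, we have $\max_r|\hat\ell_r-\ell_r|\le8\theta_{\max}\epsilon$. Consequently,
$$\ell_{\hat r}\le\min_{r\in\mathcal R}\ell_r+16\,\theta_{\max}\sqrt{\frac{\log d}{n}}.$$
2. Under (N2) and $\theta_{\min}\ge9\theta_{\max}\epsilon$, with probability at least $1-\delta-K/d$, we have $\ell_r\le\hat\ell_r+K\gamma$ for all $r$ and $|\hat\ell_r-\ell_r|\le K\gamma$ for all regular $r$. Consequently,
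$$\ell_{\hat r}\le\min_{r\text{ regular}}\ell_r+K\sqrt{\frac{\log(2|\mathcal R|/\delta)}{n}}.\tag{6}$$

Part 1 follows from standard debiasing arguments. Part 2 is our main result.

To compare with (2), note that its hypothesis gives $\min_r\ell_r\le Cr^*_\delta$ with probability $1-\delta$. Let $\kappa_\Gamma$ be the $\ell_\infty$-operator norm of $((\Sigma\otimes\Sigma)_{SS})^{-1}$. The identity $(\Sigma\Theta\Sigma)_S=\Sigma_S$ implies $\theta_{\max}\le\kappa_\Gamma\max_i\Sigma_{ii}$. Part 1 alone therefore gives $2Cr^*_\delta$, without knowledge of $C$, whenever $C\ge2\kappa_\Gamma$ and $r^*_\delta\ge8\epsilon\max_i\Sigma_{ii}$. The constant and the regularization level of Ravikumar et al. (2011) satisfy both inequalities. If $r^*_\delta$ is regular, part 2 gives $Cr^*_\delta+K\gamma$.

The remainder in (6) is of smaller order than the loss itself when there are many edges.

**Corollary 4 (Exact Calibration).** In the setting of part 2, suppose that $\log|\mathcal E|\ge K\log(2|\mathcal R|/\delta)$. Then, with the same probability,

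$$\ell_{\hat r}\le\bigg(1+K\sqrt{\frac{\log(2|\mathcal R|/\delta)}{\log|\mathcal E|}}\bigg)\min_{r\text{ regular}}\ell_r.$$

The estimated loss also serves as a threshold. In contrast to Corollary 4 of Laszkiewicz et al. (2021), the resulting guarantee excludes false positives.

**Corollary 5 (Graph Recovery).** On the event of part 1, the graph $\{(i,j):i<j,\ |(\hat\Theta_{\hat r})_{ij}|>\hat\ell_{\hat r}\}$ has no false edges. It contains every edge with $|\Theta_e|>2\min_r\ell_r+24\theta_{\max}\epsilon$. On the event of part 2, it also contains every edge with $|\Theta_e|>2\min_{r\text{ regular}}\ell_r+K\gamma$.

Theorem 3 holds for each fixed $\Theta$. If $\Theta$ is slightly randomized, in the spirit of smoothed analysis (Spielman and Teng, 2004), neither regularity nor the form (1) is needed. Let $\mathbb S$ be the space of symmetric matrices supported on $S$, with the Frobenius inner product.

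**Theorem 6 (Arbitrary Estimators).** Let $\Theta^\circ$ have support $S$ and satisfy Assumption 1, (N2), and $\theta_{\min}\ge KL^{3/2}/\sqrt n$. Let $\Theta=\Theta^\circ+(L/\sqrt n)N$, where $N$ is standard Gaussian in $\mathbb S$, conditioned on $\Theta\succ0$. Apply SV with $\mathcal R'=\mathcal R$ to any symmetric estimators $(\hat\Theta_r)_{r\in\mathcal R}$ computed from the same sample. With probability at least $1-\delta-K/d$ over $\Theta$ and the data,

$$\max_{r\in\mathcal R}|\hat\ell_r-\ell_r|\le K\gamma\qquad\text{and}\qquad\ell_{\hat r}\le\min_{r\in\mathcal R}\ell_r+K\gamma.$$

## 3 Comparison Study

We compare calibration rules analytically. In this section, $d\to\infty$ through even integers, $n\ge d^3$, and

$$\mathcal R=\{k/(10\sqrt n):\ k=1,\dots,\lceil30\sqrt L\rceil\}.$$

**Performance of other rules.** Knowing a valid $C$, or having a good pilot, does not by itself give the conclusion of Corollary 4.

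**Proposition 7 (Loss Ratios).** Let $\Theta$ have unit diagonal and entries $20\epsilon$ on a perfect matching. The ratio of the selected loss to $\min_r\ell_r$ converges in probability to the following limits.

| Rule | Limit |
|---|---|
| Grid point nearest to the noise level $2\epsilon$ | $2$ |
| Minimizer of the pilot distance $\ell(\check\Theta,\hat\Theta_r)$ | $\sqrt2$ |
| AV with any $C\ge1$ (smaller $C$ violate its hypothesis) | $4-2\sqrt2$ |
| SV | $1$ |

**Optimality of the remainders.** The orders $\epsilon$ and $n^{-1/2}$ in Theorem 3 cannot be improved.

**Proposition 8 (Lower Bounds).** For all large $d$ and every data-driven $\bar r\in\mathcal R$, the following hold.

1. For some $\Theta$ with unit diagonal and at most one edge, $\ell_{\bar r}\ge\min_r\ell_r+\epsilon/4$ with probability at least $1/5$.
2. For some $\Theta$ with unit diagonal and one edge, all parameters are regular with probability $1-o(1)$, and $\ell_{\bar r}\ge\min_r\ell_r+1/(6\sqrt n)$ with probability at least $1/5$.

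In the first example, the spectral condition in (5) holds along the whole path with probability $1-o(1)$. A condition on the edge strengths is therefore necessary for (6).

## 4 Discussion and Conclusion

Sharp validation removes the unknown constant from the calibration theorem of Laszkiewicz et al. (2021) and attains leading constant one. It does so by estimating a maximum over all entries at the rate $n^{-1/2}$ of a single entry.

The results have limitations. Unlike the abstract implication behind (2), they use Gaussian data, Assumption 1, and a sample size condition. We do not know whether the spectral condition in (5) can be dropped for every fixed $\Theta$; Theorem 6 drops it only on average. The results concern the choice among given solutions and do not assert that the path contains a good one. In the setting of (6), the pilot already identifies the graph, as one expects from Ren et al. (2015), and the new content is the precision of the calibration. Finally, the constants are not optimized, and we report no simulations.

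---

# Supplementary Files

## A Supplementary Theory

Section A.1 develops a general method for predicting a maximum with data-dependent offsets. Section A.2 verifies its conditions for the graphical lasso, and Section A.3 completes the proofs.

Constants in $O(\cdot)$ depend only on $\kappa$. "With high probability" means with probability at least $1-K/d$, so we may assume that $d$ is large. Condition (N1) makes $s\epsilon$ smaller than any prescribed constant, and (N2) makes it smaller than any prescribed negative power of $L$.

Let $W=\hat\Sigma-\Sigma$. The matrix $Y=Z\Theta^{1/2}$ is standard Gaussian; put $\hat I=Y^\top Y/n$. The bound $\log\mathbb E\exp(t(\chi_1^2-1))\le t^2/(1-2|t|)$ and the sub-gamma tail inequality (Boucheron et al., 2013, Section 2.4) give, for deterministic $B$,

$$\mathbb P\big(|\langle B,\hat I-I\rangle|>2\|B\|_F(\sqrt{x/n}+x/n)\big)\le2e^{-x}.$$

For $\epsilon\le1/200$, it follows that with high probability

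$$|\langle B,\hat I-I\rangle|\le3.5\,\epsilon\|B\|_F\tag{S1}$$

simultaneously over any fixed family of $3d^2$ matrices. With $5$ in place of $3.5$, the family may have $d^5$ members.

### A.1 A General Scheme for Predicting a Maximum

Here $e,f$ range over a nonempty set of size at most $d^2$. Equation (4) balances a Gaussian union bound, as in the gap-dependent bounds of Zrnic and Fithian (2024). We need it to be accurate from both sides when $b$ depends on the noise.

**Lemma 9 (Continuity).** The function $\Lambda$ is $1$-Lipschitz in $b$ for the maximum norm. If $\sigma_e\le K$ and $\hat\sigma_e/\sigma_e=1+O(1/L)$ for all $e$, then $\Lambda(b,\hat\sigma)=\Lambda(b,\sigma)+O(1)$.

*Proof.* The first claim follows from monotonicity in (4). For the second, choose $p=1+K/L$ with $\hat\sigma_e^2\le p\sigma_e^2$. At $t=\Lambda(b,\sigma)$, Hölder's inequality bounds the sum in (4), formed with $\hat\sigma$, by $(d^2)^{1-1/p}=O(1)$. Increasing $t$ by $u$ multiplies each term by at most $e^{-u^2/K}$. Hence $\Lambda(b,\hat\sigma)\le\Lambda(b,\sigma)+K$. Now exchange $\sigma$ and $\hat\sigma$. ∎

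The next proof uses a double count modeled on combinatorial switchings (McKay, 1985).

**Lemma 10 (Switching).** Let $\sigma_e\in[1/K_0,K_0]$ and $\rho_{ef}$ be deterministic, with $\rho_{ee}=1$ and $\sum_f\rho_{ef}^2\le K_0$. Let $b_e,\zeta_e$ be random variables and $A$ an event. For each $e$ and each integer $|h|\le5\sqrt L$, let $\phi_{e,h}$ be a bimeasurable bijection of the sample space. Suppose that, for all $e,f,h$:

- (i) $|\zeta_e|\le2.5\sqrt L$ on $A$;
- (ii) $\mathbb E[1_{A'}\exp(-h\zeta_e-h^2/2)]\le K_0\,\mathbb P(\phi_{e,h}(A'))$ for all events $A'\subset A$;
- (iii) $|\zeta_f\circ\phi_{e,h}-\zeta_f-h\rho_{ef}|\le K_0$ on $A$;
- (iv) $|b_f\circ\phi_{e,h}-b_f|\le K_0$ on $A$.

Then, with $K$ depending only on $K_0$, for all $u>0$,

$$\mathbb P\Big(A\cap\Big\{\big|\max_e|b_e+\sigma_e\zeta_e|-\Lambda(b,\sigma)\big|>u\Big\}\Big)\le Ke^{-u^2/K}.$$

*Proof.* We may assume that $u$ exceeds a large constant. Put $\Lambda=\Lambda(b,\sigma)$ and $x_e=(\Lambda-|b_e|)/\sigma_e\ge0$, so that $\sum_e\exp(-x_e^2/2)=1$ everywhere. By (iv) and Lemma 9, applying $\phi_{e,h}$ to a point of $A$ changes $\Lambda$ and every $x_f$ by at most $K$.

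*Upper deviation.* If $|b_e+\sigma_e\zeta_e|>\Lambda+u$ on $A$, then one of the events

$$A_{e,j}=A\cap\{|\zeta_e-j|\le\tfrac12,\ |\zeta_e|>x_e+u/K_0\},\qquad j\in\mathbb Z,\ |j|\le3\sqrt L,$$

occurs. On $\phi_{e,-j}(A_{e,j})$ we have $0\le x_e\le|j|-v$, where $v=u/K_0-K$. So $A_{e,j}$ is empty unless $|j|\ge v$. In that case, (ii) and Markov's inequality give

$$K_0^{-1}e^{(j^2-|j|)/2}\,\mathbb P(A_{e,j})\le\mathbb P(x_e\le|j|-v)\le e^{(|j|-v)^2/2}\,\mathbb E\exp(-x_e^2/2).$$

Summing over $e$ and $j$ bounds the probability by $K_0\sum_{|j|\ge v}e^{-|j|(v-1)/2}\le Ke^{-u^2/K}$.

*Lower deviation.* Put $\Delta_e=\Lambda-|b_e+\sigma_e\zeta_e|$ and $\mathcal B=A\cap\{\min_e\Delta_e>u\}$. Now let $v=u/(4K_0)\ge8$. Let $\mathcal B_{e,h}$ be the part of $\mathcal B$ on which $x_e\le2.4\sqrt L$ and $h$ is a nearest integer to

$$\operatorname{sign}(b_e)(x_e-v)_+-\zeta_e,$$

with $\operatorname{sign}(0)=1$. Only $|h|\le5\sqrt L$ can occur. The indices with $x_e>2.4\sqrt L$ contribute at most $d^{-0.88}\le1/2$ to $\sum_e\exp(-x_e^2/2)$. Therefore

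$$\mathbb P(\mathcal B)\le2\sum_{e,h}\mathbb E\big[1_{\mathcal B_{e,h}}\exp(-x_e^2/2)\big].\tag{S2}$$

On $\mathcal B_{e,h}$, the number $z=x_e+|\zeta_e|$ satisfies $z\ge\Delta_e/\sigma_e\ge4v$ and $|h|\le2z$. Treating $x\ge v$ and $0\le x<v$ separately shows that

$$x^2-\big((x-v)_++\tfrac12\big)^2\ge(v-\tfrac12)x-\tfrac{v^2}4-\tfrac14.$$

Together with $\zeta_e^2\ge v|\zeta_e|-v^2/4$, this yields

$$x_e^2+\zeta_e^2-(\zeta_e+h)^2\ge(v-\tfrac12)z-\tfrac{v^2}2-\tfrac14\ge\tfrac34vz\ge v^2+2|h|.$$

Inserting this into (S2) and applying (ii), we obtain

$$\mathbb P(\mathcal B)\le2K_0e^{-v^2/2}\sum_he^{-|h|}\sum_e\mathbb P\big(\phi_{e,h}(\mathcal B_{e,h})\big).\tag{S3}$$

It remains to bound the overlap of the images. By (iii), (iv) and the choice of $h$, every point of $\phi_{e,h}(\mathcal B_{e,h})$ satisfies

$$\Delta_e\le\sigma_ev+K\le u/2\qquad\text{and}\qquad\Delta_f\ge u-K_0|h\rho_{ef}|-K\quad\text{for all }f.$$

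If this point also lies in $\phi_{f,h}(\mathcal B_{f,h})$, then $\Delta_f\le u/2$, which forces $|h\rho_{ef}|\ge1$. At most $K_0h^2$ indices $f$ have this property. The inner sum in (S3) is thus at most $K_0h^2$, and $\mathbb P(\mathcal B)\le Ke^{-v^2/2}$. ∎

**Lemma 11 (Tilting the Data).** Let $n\ge L^3$, and let $J_e$ be symmetric deterministic matrices with $\|J_e\|_F=1$. Put $a=h/\sqrt{2n}$ and

$$\zeta_e=\sqrt{n/2}\,\langle J_e,\hat I-I\rangle,\qquad\rho_{ef}=\langle J_e,J_f\rangle,\qquad\phi_{e,h}(Y)=Y(I+aJ_e).$$

Then (i)–(iii) hold for an event $A$ of high probability.

*Proof.* Apply (S1) to the $J_e$, which gives (i), and to all $J_eJ_f$ and $J_eJ_fJ_e$. A change of variables shows that $\mathbb P(\phi_{e,h}(A'))=\mathbb E[1_{A'}\exp(H)]$, where

$$\begin{aligned}H&=n\log\det(I+aJ_e)-\tfrac n2\langle2aJ_e+a^2J_e^2,\hat I\rangle\\&=-h\zeta_e-h^2/2+O(na^2\epsilon+n|a|^3).\end{aligned}$$

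The error is $O(L^{3/2}/\sqrt n)=O(1)$, which proves (ii). Finally,

$$\zeta_f\circ\phi_{e,h}-\zeta_f=\sqrt{n/2}\,\big\langle a(J_eJ_f+J_fJ_e)+a^2J_eJ_fJ_e,\hat I\big\rangle=h\rho_{ef}+O(L/\sqrt n).\qquad∎$$

### A.2 Sharp Validation for the Graphical Lasso

**Required definitions.** Let $\langle M,M'\rangle_\Sigma=\operatorname{tr}(M\Sigma M'\Sigma)$ on symmetric matrices. Its norm is within a factor $\kappa$ of the Frobenius norm. For $e\in\mathcal E$, there are a unique $\sigma_e>0$ and a unique $G_e\in\mathbb S$ with $\|G_e\|_\Sigma=1$ such that

$$\sqrt2\,M_e=\sigma_e\langle G_e,M\rangle_\Sigma\qquad\text{for all }M\in\mathbb S.\tag{S4}$$

Thus $\sigma_e$ is the value of (3) at $(\Theta,S)$, and $\sigma_e\in[1/\kappa,\kappa]$. We use Lemma 11 with $J_e=-\Sigma^{1/2}G_e\Sigma^{1/2}$. Then $\phi_{e,h}$ sends $Z$ to $Z(I-aG_e\Sigma)$, and

$$\zeta_e=-\sqrt{n/2}\,\langle G_e,W\rangle,\qquad\sigma_f\rho_{ef}=\sqrt2\,(G_e)_f,\qquad\sum_f\rho_{ef}^2\le\kappa^4.\tag{S5}$$

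**Accuracy of the pilots.** We first bound $T$ and then identify $\zeta_e$ as the noise of $\tilde\Theta_e$.

**Lemma 12.** Under (N1), with high probability,

$$\|T-\Theta+\Theta W\Theta\|_\infty\le Ks\epsilon^2,\qquad\|T-\Theta\|_\infty\le3.6\,\theta_{\max}\epsilon,\qquad\frac{\tau}{\theta_{\max}\epsilon}\in[3.9,\,4.1].$$

Hence $\hat S\subset S$, with equality if $\theta_{\min}\ge9\theta_{\max}\epsilon$.

*Proof.* Let $\bar\Sigma=\max_i\Sigma_{ii}$. By (S1),

$$\|W\|_\infty\le3.5\epsilon\bar\Sigma,\qquad\|W\Theta_j\|_\infty\le3.5\epsilon(\bar\Sigma\Theta_{jj})^{1/2},\qquad\|\Theta W\Theta\|_\infty\le3.5\epsilon\theta_{\max}.$$

Since $\bar\Sigma\Theta_{jj}\ge1$, the column $\Theta_j$ is feasible in Step 1. Put $D=\hat\Omega-\Theta$. Minimality gives $\|D_j\|_1\le2\sqrt s\|D_j\|_2$, and feasibility of both vectors gives $\|\hat\Sigma D_j\|_\infty\le K\epsilon(1+\|D_j\|_2)$. Therefore

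$$\kappa^{-1}\|D_j\|_2^2\le D_j^\top\hat\Sigma D_j+\|W\|_\infty\|D_j\|_1^2\le K\sqrt s\,\epsilon\|D_j\|_2+Ks\epsilon\|D_j\|_2^2.$$

It follows that $\|D_j\|_2\le K\sqrt s\,\epsilon$, $\|D_j\|_1\le Ks\epsilon$ and $\|\hat\Sigma D_j\|_\infty\le K\epsilon$. The identity

$$T-\Theta+\Theta W\Theta=-D^\top W\Theta-\Theta WD-D^\top\hat\Sigma D$$

proves the first bound. The other claims follow because $s\epsilon$ is small. ∎

**Lemma 13.** Under (N2) and $\theta_{\min}\ge9\theta_{\max}\epsilon$, with high probability, $\|\check\Theta-\Theta\|\le Ks\epsilon$ and, for all $e\in\mathcal E$,

$$\sqrt n(\tilde\Theta-\Theta)_e=\sigma_e\zeta_e+O(1),\qquad\hat\sigma_e/\sigma_e=1+O(1/L).\tag{S6}$$

*Proof.* By Lemma 12, $\hat S=S$ and the columns of $\check\Theta-\Theta$ have $\ell_1$-norm at most $Ks\epsilon$. This gives the spectral bound and, through (3), the claim about $\hat\sigma_e$. With $c=\operatorname{cond}(\Theta)$, it also gives $\frac12c^2\log L\le m\le K\log L$. From here on, $\mathcal P_\Omega$ is formed with $S$, so that $\mathcal P_\Theta$ is deterministic.

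As operators for $\|\cdot\|_\infty$, both $\mathcal P_\Theta$ and $\mathcal P_{\check\Theta}$ have norm at most $K\mu^2$, and their difference has norm at most $K\mu^2s\epsilon$. Both fix $\Theta$. With $\Xi=-\Theta W\Theta$, telescoping, Lemma 12 and (N2) give

$$\|\tilde\Theta-\Theta-\mathcal P_\Theta^m\Xi\|_\infty\le Km(K\mu^2)^ms\epsilon^2\le n^{-1/2}.$$

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\Sigma$-orthogonal projection onto $\mathbb S$. Every symmetric $M$ equals $\Pi M+\Theta R\Theta$ for a symmetric $R$ with $R_S=0$ and $\|R\|_F\le K\|M\|_F$. The map $\mathcal P_\Theta$ fixes $\Pi M$ and replaces $R$ by $R-\|\Theta\|^{-2}(\Theta R\Theta)_{S^c}$. This action on $R$ is self-adjoint with spectrum in $[0,1-c^{-2}]$. Hence

$$\|(\mathcal P^k_\Theta-\Pi)M\|_F\le KL^{-1/2}\|M\|_F\qquad\text{for }k\ge\tfrac12c^2\log L.$$

Each $((\mathcal P_\Theta^k-\Pi)\Xi)_e$ therefore has the form $\langle B,\hat I-I\rangle$ with deterministic $B$ and $\|B\|_F\le KL^{-1/2}$. By (S1), it is $O(n^{-1/2})$ simultaneously for all $e$ and all possible values $k$ of $m$. Finally, (S4) gives $(\Pi\Xi)_e=\sigma_e\zeta_e/\sqrt n$. ∎

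**Stability of the offsets.** Define

$$b_{r,e}=\sqrt n(\hat\Theta_r-\Theta)_e-\sigma_e\zeta_e,\tag{S7}$$

$$A_r=\Big\{\|\hat\Theta_r-\Theta\|\le3\kappa L^{-3/2},\ \min_{e\in\mathcal E}|(\hat\Theta_r)_e|\ge7.5\,\theta_{\max}\epsilon\Big\}.$$

It remains to verify (iv) for $b_r$ on $A_r$. The optimality condition for (1) is $\hat\Theta_r^{-1}=\hat\Sigma+rV$. Here $V$ is symmetric with zero diagonal, $|V_{ij}|\le1$, and $V_{ij}$ is the sign of $(\hat\Theta_r)_{ij}$ at nonzero off-diagonal entries. With $v=(nL)^{-1/2}$, let $\mathcal N_r$ consist of the diagonal and the *nearly active* entries, that is, those with $r(1-|V_{ij}|)\le v$.

**Lemma 14 (Few Nearly Active Entries).** Let (N2) hold and $|\mathcal R|\le d$. With high probability, for every $r$ such that $A_r$ occurs, each row of $\mathcal N_r$ has at most $Kn/L^2$ elements.

*Proof.* Fix $i$, and put $g(t)=\big(\sum_{j\ne i}(|W_{ij}|-t)_+^2\big)^{1/2}$. We first show that, with high probability for all $i$ and $r$,

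$$g(r-2v)\le K(g(r)+\epsilon).\tag{S8}$$

Regressing on the column $Z_i$ gives

$$W_{ij}=(\Sigma_{ij}/\Sigma_{ii})W_{ii}+w\xi_j,\qquad w=(\hat\Sigma_{ii}/n)^{1/2}.$$

Here $\xi$ is a centered Gaussian vector, independent of $Z_i$, whose covariance has its spectrum in $[1/\kappa,\kappa]$. Put $\psi(x)=\|(|\xi|-x)_+\|_2$ and $\bar\psi(x)=(\mathbb E\psi(x)^2)^{1/2}$. By (S1), $w\asymp n^{-1/2}$ and $g(t)=w\psi(t/w)+O(\epsilon)$ for all $t$.

The variable $\psi(x)$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Gaussian concentration thus gives $|\psi(x)-\bar\psi(x)|\le K\sqrt L$ with probability at least $1-d^{-3}$. We apply this, conditionally on $Z_i$, at $x=r/w$ and $x=(r-2v)/w$, and take a union bound over $i$ and $r$.

Let $q(x)=\mathbb E(|\xi_0|-x)_+^2$ for a standard normal $\xi_0$ with density $\varphi$. For $x\ge0$, we have $q(x)\asymp\varphi(x)(1+x)^{-3}$ and $-q'(x)\asymp\varphi(x)(1+x)^{-2}$. For $x<0$, we have $-q'\le2q$. So $-q'/q\le K(1+|x|)$ everywhere.

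Since $2v/w\le K/\sqrt L$, integrating this bound coordinate by coordinate gives $\bar\psi(x-2v/w)\le K\bar\psi(x)$ for $0\le x\le3\sqrt{\kappa L}$. For larger $x$, the Gaussian tail gives $\bar\psi(x-2v/w)\le1$. As $w\sqrt L\le K\epsilon$, this proves (S8).

Now put $U=\hat\Theta_r^{-1}-\Sigma=W+rV$. On $A_r$, we have $\|U_i\|_2\le\|U\|\le KL^{-3/2}$. Since $(|W_{ij}|-r)_+\le|U_{ij}|$, also $g(r)\le KL^{-3/2}$. A nearly active entry has $|U_{ij}-W_{ij}|\ge r-v$, and hence

$$(|W_{ij}|-r+2v)_++|U_{ij}|\ge v.$$

By (S8), the number $k$ of such entries in row $i$ satisfies $v\sqrt k\le g(r-2v)+\|U_i\|_2\le KL^{-3/2}$. This is the claim. ∎

**Lemma 15 (Local Equivariance).** Let (N2) hold and $|\mathcal R|\le d$. With high probability, the following holds for all $e\in\mathcal E$, all $|h|\le5\sqrt L$, and all $r$ such that $A_r$ occurs:

$$\|\hat\Theta_r\circ\phi_{e,h}-\hat\Theta_r-2aG_e\|_F\le K/\sqrt n.$$

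Consequently, $b_r$ satisfies (iv) there.

*Proof.* Write $G=G_e$ and $\bar\Theta=\hat\Theta_r+2aG$. On $A_r$, the spectra of $\hat\Theta_r$ and $\bar\Theta$ lie in $[1/(2\kappa),2\kappa]$. Since $\|G\|_\infty\le\theta_{\max}\|G\|_\Sigma$ and $2|a|\le5\sqrt2\,\epsilon<7.5\epsilon$, the two matrices have the same off-diagonal signs. So $V$ is also a subgradient of the penalty at $\bar\Theta$.

The tilted sample covariance is

$$\hat\Sigma'=\hat\Sigma-2a\Sigma G\Sigma-a(\Sigma GW+WG\Sigma)+a^2\Sigma G\hat\Sigma G\Sigma.$$

The last term is positive semidefinite with trace at most $\kappa a^2\langle J_e^2,\hat I\rangle\le Ka^2$. Moreover, $\bar\Theta^{-1}-\hat\Theta_r^{-1}=-2a\bar\Theta^{-1}G\hat\Theta_r^{-1}$ differs from $-2a\Sigma G\Sigma$ by at most $K|a|L^{-3/2}$ in Frobenius norm. Thus

$$\hat\Sigma'-\bar\Theta^{-1}+rV=Q+Q',\qquad Q=-a(\Sigma GW+WG\Sigma),\qquad\|Q'\|_F\le K/\sqrt n.$$

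The matrix $Q$ can have a large Frobenius norm when $d\gg n$, but only its nearly active part matters. By (S1), $|(\Sigma GW)_{ij}|\le K\epsilon\|G\Sigma_i\|_2$ for all $e,i,j$, where $\sum_i\|G\Sigma_i\|_2^2\le K$. With Lemma 14 and the symmetry of $\mathcal N_r$, this gives

$$\|Q\|_\infty\le K\epsilon^2\le v,\qquad\|Q_{\mathcal N_r}\|_F\le K\epsilon^2\sqrt{n/L^2}=K/\sqrt n.$$

Let $F$ be the objective (1) formed with $\hat\Sigma'$. For symmetric $D$ with $\|D\|_F\le1/(4\kappa)$, the curvature of $-\log\det$ and the subgradient property give

$$\begin{aligned}F(\bar\Theta+D)-F(\bar\Theta)&\ge\langle Q+Q',D\rangle+K^{-1}\|D\|_F^2+\sum_{i\ne j}r(1-|V_{ij}|)|D_{ij}|\\&\ge K^{-1}\|D\|_F^2-Kn^{-1/2}\|D\|_F.\end{aligned}$$

In the second line, the sum has absorbed the entries of $Q$ outside $\mathcal N_r$. The lower bound is positive on a sphere of radius $O(n^{-1/2})$. By strict convexity, the minimizer of $F$ lies inside this sphere.

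By (S5), $\sqrt n(\hat\Theta_r)_f$ therefore changes by $h\sigma_f\rho_{ef}+O(1)$ under $\phi_{e,h}$. By (iii), so does $\sigma_f\zeta_f$. The main terms cancel in (S7), which proves (iv). ∎

### A.3 Proofs of the Results in Sections 2 and 3

**Proof of Theorem 3.** By Lemma 12, $|\ell_r-\ell(T,\hat\Theta_r)|\le3.6\theta_{\max}\epsilon\le\tau$ for all $r$. Hence $\ell_r\in\mathcal I_r$ and $|\hat\ell_r-\ell_r|\le7.7\theta_{\max}\epsilon$. Since $\hat r$ minimizes $\hat\ell_r$, part 1 follows.

For part 2, we may assume $|\mathcal R|\le d$, because otherwise $\gamma\ge\epsilon$ and part 1 suffices. Let $A$ be the intersection of the events in Lemmas 11–15. On $A$, we have $\hat S=S$ and $\|\check\Theta-\Theta\|\le\frac14\|\Theta\|L^{-3/2}$. Together with the bounds on $\tau$, this shows that

$$r\text{ is regular}\quad\Longrightarrow\quad r\in\mathcal R'\quad\Longrightarrow\quad A_r\text{ occurs}.$$

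If $\mathcal E$ is empty, then $\tilde\ell_r=\ell_r$. Otherwise, apply Lemma 10 to each $A\cap A_r$ with $u=K\sqrt n\,\gamma$, and take a union bound over $r$. With probability at least $1-\delta-K/d$,

$$\max_{e\in\mathcal E}|(\hat\Theta_r-\Theta)_e|=\Lambda(b_r,\sigma)/\sqrt n+O(\gamma)\qquad\text{for all }r\in\mathcal R'.\tag{S9}$$

By (S6), $\|\hat b_r-b_r\|_\infty=O(1)$, so Lemma 9 gives $\Lambda(\hat b_r,\hat\sigma)=\Lambda(b_r,\sigma)+O(1)$. The largest error outside $S$ is exactly $\|(\hat\Theta_r)_{\hat S^c}\|_\infty$. Hence $|\tilde\ell_r-\ell_r|\le K\gamma$ on $\mathcal R'$.

Because $\ell_r\in\mathcal I_r$, projecting onto $\mathcal I_r$ preserves this bound, and $\hat\ell_r\ge\ell_r$ outside $\mathcal R'$. For regular $r$, we conclude that $\ell_{\hat r}\le\hat\ell_{\hat r}+K\gamma\le\hat\ell_r+K\gamma\le\ell_r+2K\gamma$. ∎

**Proof of Corollary 4.** Some term in (4) is at most $1/|\mathcal E|$, so $\Lambda(b_r,\sigma)\ge\kappa^{-1}\sqrt{2\log|\mathcal E|}$. By (S9) and the assumption on $|\mathcal E|$, every regular $r$ has $\ell_r\ge\kappa^{-1}\sqrt{\log|\mathcal E|/n}$. Combine this with (6). ∎

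**Proof of Corollary 5.** Since $\hat S\subset S$, both $\tilde\ell_r$ and the upper endpoint of $\mathcal I_r$ are at least $\|(\hat\Theta_r)_{S^c}\|_\infty$. So is $\hat\ell_r$, which excludes false edges. An edge is retained if $|\Theta_e|>\ell_{\hat r}+\hat\ell_{\hat r}$, and Theorem 3 bounds this sum as stated. ∎

**Proof of Theorem 6.** We apply Lemma 10 on the space of pairs $(\Theta,Z)$, moving the parameter instead of the data. Compute $G_e$, $\sigma_e$ and $\rho_{ef}$ at $\Theta^\circ$. With $a=h/\sqrt{2n}$, put

$$\zeta_e=-\sqrt{n/2}\,\langle G_e,\hat\Sigma-\Theta^{-1}\rangle,\qquad\phi_{e,h}(\Theta,Z)=(\Theta-2aG_e,Z),$$

and define $b_r$ by (S7).

With high probability, $\|N\|_\infty$ and all $|\langle N,G_e\rangle|$ are at most $K\sqrt L$. The columns of $\Theta-\Theta^\circ$ then have $\ell_1$-norm at most $KsL^{3/2}/\sqrt n\le1/L$. Moreover, $\Theta$ has support $S$ and meets the hypotheses of Lemmas 12 and 13, with $2\kappa$ and $\mu+1$ in place of $\kappa$ and $\mu$.

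Equation (S4) is a well-conditioned linear system for $\sigma_eG_e$. Replacing $\Theta^\circ$ by $\Theta$ therefore changes $\sigma_e$, and $G_e$ in Frobenius norm, by $O(1/L)$. Applying Lemma 13 and (S1) conditionally on $\Theta$ now shows that (i) and (S6) hold with high probability for the present $\zeta_e$ and $\sigma_e$.

On this event, $\phi_{e,h}$ preserves positive definiteness and changes the log-likelihood by

$$\tfrac n2\big\{\log\det(\Theta-2aG_e)-\log\det\Theta+2a\langle G_e,\hat\Sigma\rangle\big\}=-h\zeta_e-\tfrac{h^2}2\big(1+O(1/L)\big)+O(n|a|^3).$$

It changes the log-density of $\Theta$ by $O(|h||\langle N,G_e\rangle|/L+h^2/L^2)=O(1)$. Since translations preserve Lebesgue measure, (ii) holds. Next,

$$\zeta_f\circ\phi_{e,h}-\zeta_f=h\big\langle G_f,(\Theta-2aG_e)^{-1}G_e\Theta^{-1}\big\rangle=h\rho_{ef}+O(|h|/L),$$

which is (iii). The estimators do not change at all, so $\sqrt n(\hat\Theta_r-\Theta)_f$ changes by exactly $h\sigma_f\rho_{ef}$. This gives (iv).

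Thus (S9) holds for every $r\in\mathcal R$, and the proof ends as for Theorem 3. ∎

**The path in Section 3.** In all examples below, $\Theta$ has unit diagonal, maximum degree at most one, and edge weights at most $21\epsilon$. The optimality condition gives $\hat\Theta_r^{-1}=I+B$ with $\|B\|_\infty=O_P(\epsilon)$, uniformly over $\mathcal R$. By the Neumann series,

$$\|\hat\Theta_r-I+B\|_\infty=O_P(d\epsilon^2)=o_P(n^{-1/2}).$$

Hence $(\hat\Theta_r)_{ij}+rV_{ij}=-\hat\Sigma_{ij}+o_P(n^{-1/2})$ for $i\ne j$. Since soft thresholding is $1$-Lipschitz, we get, uniformly in $r$ and $i\ne j$,

$$(\hat\Theta_r)_{ij}=-\operatorname{sign}(\hat\Sigma_{ij})(|\hat\Sigma_{ij}|-r)_++o_P(n^{-1/2}),\qquad-\hat\Sigma_{ij}=\Theta_{ij}-W_{ij}+O(\epsilon^3).\tag{S10}$$

Also $\|\hat\Theta_r-\Theta\|=O_P(d\epsilon)=o_P(L^{-3/2})$, so the spectral condition in (5) holds along the whole path with probability $1-o(1)$.

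Apply Lemmas 10 and 11 with $J_{(i,j)}$ proportional to $\Sigma^{1/2}(I_iI_j^\top+I_jI_i^\top)\Sigma^{1/2}$ and with constant $b$. The Gram matrix of these matrices has bounded norm, and $\sqrt nW_e=(1+o(1))\zeta_e$. For any deterministic nonempty set $\mathcal F$ of pairs $i<j$, we obtain

$$\max_{e\in\mathcal F}|t+W_e|=t+\sqrt{2\log|\mathcal F|/n}+o_P(\epsilon).\tag{S11}$$

By Lipschitz continuity, this is uniform in $0\le t\le4\epsilon$. Below, we write $x=r/\epsilon$.

**Proof of Proposition 7.** By (S10), (S11) and Lemma 12,

$$\ell_r/\epsilon=\max\{2-x,\ \sqrt2+x\}+o_P(1),\qquad\ell(\check\Theta,\hat\Theta_r)/\epsilon=\max\{2-x,\ x\}+o_P(1).$$

The minimum of the first function is $1+1/\sqrt2$. The first two rules select $x\to2$ and $x\to1$, which gives their ratios.

With probability $1-o(1)$, we have $\ell_r>r$ for all $r$, so no $C<1$ is valid. By (S10), we also have $\ell(\hat\Theta_{r'},\hat\Theta_{r''})\le r'+r''$ for all grid points. AV selects the smallest parameter above which these distances are at most $C(r'+r'')$. For $C\ge1$, it thus selects $\min\mathcal R$, with loss $(2+o_P(1))\epsilon$.

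All parameters are regular with probability $1-o(1)$, so Corollary 4 with $\delta=1/L$ gives the limit for SV. ∎

**Proof of Proposition 8.** For part 1, let $\Theta^{(e)}$ have a single edge $e$ of weight $\theta=4\epsilon/3$. By (S10) and (S11), up to $o_P(1)$,

$$\ell_r/\epsilon=(2-x)_+\ \text{ under }I,\qquad\ell_r/\epsilon=\max\{2-x,\ \min(x,4/3)\}\ \text{ under }\Theta^{(e)}.$$

The minima are $0$ and $1$. Choosing $x\le5/3$ costs at least $1/3$ in the first case, and choosing $x>5/3$ costs $1/3$ in the second.

Let $\lambda_e$ be the likelihood ratio of $\Theta^{(e)}$ to $I$. A Gaussian integral gives

$$\mathbb E_I[\lambda_e\lambda_f]=\big\{(1-\theta^2)^2/\det(\Theta^{(e)}+\Theta^{(f)}-I)\big\}^{n/2}.$$

This equals $1$ for disjoint edges, $1+o(1)$ for edges sharing one vertex, and $(1+o(1))d^{16/9}$ for $e=f$. The average of the $\binom d2$ likelihood ratios therefore has variance $o(1)$. The uniform mixture of the alternatives is thus within $o(1)$ of the null in total variation. Hence, under $I$ or under some $\Theta^{(e)}$, the rule $\bar r$ makes the costly choice with probability at least $1/2-o(1)$.

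For part 2, give the single edge $(1,2)$ the weight $\theta_k=20\epsilon+k/\sqrt n$, where $k\in\{0,1\}$. The Kullback–Leibler divergence between the two laws tends to $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2+o(1)$.

Let $y=-\hat\Sigma_{12}$, and let $M=(2+o_P(1))\epsilon$ be the largest $|\hat\Sigma_{ij}|$ over the other pairs $i<j$. Under $\theta_k$, all parameters are regular with probability $1-o(1)$, and (S10) gives

$$\ell_r=\max\{M-r,\ r+\theta_k-y\}+o_P(n^{-1/2})=M-r_k+|r-r_k|+o_P(n^{-1/2}),$$

where $r_k=(M+y-\theta_k)/2=(1+o_P(1))\epsilon$.

The statistics $r_0$ and $r_1$ are $1/(2\sqrt n)$ apart. So, for one value of $k$, we have $|\bar r-r_k|\ge1/(4\sqrt n)$ with probability at least $1/4-o(1)$ under $\theta_k$. Some grid point lies within $1/(20\sqrt n)$ of $r_k$, and $\frac14-\frac1{20}>\frac16$. ∎

## B Computational Efficiency of SV

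Like AV, the scheme computes one graphical lasso path and uses no resampling. The tilted solutions of Section A appear only in the proofs. The additional work consists of $d$ linear programs, $O(\log\log d)$ matrix products on the event of Lemma 13, and the inversion of one matrix of order at most $|\hat S|\le sd$ for (3). Each grid point then requires one spectral norm and the solution of the monotone scalar equation (4).
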